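# Uniqueness of Clearing Payments under Arbitrary Monotone Division Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** When defaulting banks pay their creditors pro rata, the graph of liabilities and the location of the outside assets decide whether the clearing payments are unique. For general division rules, only sufficient conditions of this kind have been available. We give exact conditions for arbitrary monotone rules, including debt seniorities and cross-holdings of equity. Three combinatorial conditions, testable in polynomial time, determine which of four cases occurs as the sizes of the liabilities vary: uniqueness always holds, it fails on a non-empty null set, it holds and fails on sets of positive measure, or it never holds. We also describe all clearing states of a given network, and obtain exact criteria for the equal awards, equal losses and Talmud rules.

## 1. Introduction

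The amount that a bank can pay depends on what its debtors pay, so the settlement of a financial network is a fixed-point problem. In the model of Eisenberg and Noe [8] a solution always exists, but there may be several, and the contracts then fail to determine the payments.

For pro-rata payments the question is settled. Sufficient conditions for uniqueness were given in [8, 12], and the source of multiplicity was analyzed in [18]. Calafiore, Fracastoro and Proskurnikov [6] described all clearing vectors and proved an exact criterion: *the clearing vector is unique if and only if every non-trivial sink component of the liability graph contains, or is reachable from, a bank with outside assets.* This criterion does not involve the sizes of the liabilities, which are often unobserved. Massai, Como and Fagnani [15] gave an exact numerical criterion that also allows negative net inflows.

Actual debts have different seniorities, and banks hold each other's equity [9]. For general monotone division rules, the strongest structural result we know is that of Csóka and Herings [7]. It is only sufficient, and its hypotheses exclude priority rules at banks lying on cycles. For piecewise-linear rules, Besting, Hoefer and Huth [5] compute the least and greatest clearing states in polynomial time. This decides uniqueness for one numerically specified network at a time.

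Our main result, Theorem 3, extends the criterion of [6] to all monotone rules. The single condition of [6] splits into three, which characterize uniqueness for *some*, *almost all*, and *all* sizes of the liabilities. They use only the set of banks with outside assets and the order in which each bank serves its creditors. The condition for all sizes contains the theorem of [7], and no condition based on these data can be weaker. The proof rests on an exact test for a given network (Theorem 1) and on an analysis of generic liabilities (Theorem 2). Neither result assumes piecewise linearity or smoothness.

Sections 2 and 3 introduce the notation and the model. Section 4 states the three theorems and compares them with earlier results. Section 5 treats three classical division rules, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries and notation

Inequalities, minima and maxima of vectors are taken entrywise, and $\mathbf 1_S$ is the indicator vector of a set $S$.

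Graphs are directed, and every node is reachable from itself. A set is *globally reachable* if some member of it is reachable from each node. We write $\mathrm{Out}(S)$ and $\mathrm{In}(S)$ for the arcs leaving and entering a set $S$, and call $S$ *closed* if no arc leaves it. A *sink component* is a closed strongly connected component. It is *non-trivial* if it has at least two nodes. Every non-empty closed set contains a sink component.

## 3. Financial networks

Let $\mathcal V=\{1,\dots,n\}$ be the set of banks, and let node $0$ represent the external sector. The network $\mathcal G$ has a finite set $\mathcal E$ of arcs $e=(i,j)$, where $i\in\mathcal V$, $j\in\mathcal V\cup\{0\}$ and $j\ne i$. Parallel arcs are allowed. Bank $i$ has outside assets $c_i\ge0$. We put $C^+=\{i:c_i>0\}$ and denote by $R$ the set of banks reachable from $C^+$ in $\mathcal G$.

Each arc has a *size* $w_e>0$ and a *schedule* $r_e:[0,\infty)\to[0,\infty)$. Throughout, we assume the following.

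* **(A1)** Each $r_e$ is continuous, non-decreasing and not identically zero, with $r_e(0)=0$. For each bank, the sum of the schedules of its outgoing arcs is strictly increasing.
* **(A2)** Each bank has an arc to node $0$ with an unbounded schedule. In other words, some of its equity is held outside the network.

A vector of *levels* $t\in[0,\infty)^{\mathcal V}$ records how far each bank has advanced in its schedules. The payment on $e=(i,j)$ is $p_e(t)=w_er_e(t_i)$. The total payment of bank $i$ is $g_i(t_i)$, where
$$g_i(\tau)=\sum_{e\in\mathrm{Out}(i)}w_er_e(\tau)$$
is an increasing homeomorphism of $[0,\infty)$. Thus levels and payments determine each other.

**Definition 1.** A level vector $t$ is a *clearing state* if
$$\Psi_i(t):=g_i(t_i)-\sum_{e\in\mathrm{In}(i)}p_e(t)=c_i\qquad\forall i\in\mathcal V. \tag{1}$$
The set of clearing states is denoted by $\mathcal X$.

This formulation contains the usual models. Below, the size of a debt is its face value.

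1. *Pro-rata payments* [8]. Each debt has schedule $\min(\tau,1)$. One equity arc, leading to node $0$, has schedule $(\tau-1)^+$. For a bank without debts, the equity schedule is $\tau$.
2. *Seniorities.* If a bank has $k$ classes of debt, those of class $h$ have schedule $\min((\tau-h+1)^+,1)$, and equity has schedule $(\tau-k)^+$.
3. *General monotone rules* [4, 7]. Suppose that a bank with total debt $\bar p_i$ divides an amount $x\le\bar p_i$ into non-decreasing parts $d_e(x)\in[0,w_e]$. These parts sum to $x$, so they are continuous. Take $r_e(\tau)=d_e(\bar p_i\min(\tau,1))/w_e$, with equity as in item 1.
4. *Cross-holdings* [9]. A bank has several equity arcs with a common schedule. Their sizes are proportional to the shares held.
5. *Negative net inflows* [10, 15]. Such an inflow is a most senior debt to node $0$.

Summing (1) over a set $S\subseteq\mathcal V$ gives, for every clearing state,
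$$\sum_{e\in\mathrm{Out}(S)}p_e(t)-\sum_{e\in\mathrm{In}(S)}p_e(t)=\sum_{i\in S}c_i. \tag{2}$$

The next lemma is standard; compare [4, 7] and, for closure under minima and maxima, [11]. We include a proof for completeness.

**Lemma 1.** *The set $\mathcal X$ is non-empty, compact, and closed under $\min$ and $\max$. It has a least element $t^{\min}$ and a greatest element $t^{\max}$. If $\Psi(u)\ge c$, then $t^{\min}\le u$.*

## 4. Monotone rules and clearing states

We say that an arc $e$ is

* *paid* at level $\tau$ if $r_e(\tau)>0$;
* *rising* at $\tau$ if $r_e(\tau')>r_e(\tau)$ for all $\tau'>\tau$;
* *falling* at $\tau>0$ if $r_e(\tau')<r_e(\tau)$ for all $\tau'\in[0,\tau)$.

An arc that is not rising has a constant schedule on some interval $[\tau,\tau+\varepsilon]$, and similarly for falling arcs. By (A1), each bank has a rising arc at every level.

Let $\mathcal G^+(t)$, $\mathcal G^\uparrow(t)$ and $\mathcal G^\downarrow(t)$ be the subgraphs formed by the arcs $(i,j)$ that are paid, rising and falling at $t_i$, respectively. They do not depend on $w$. Let $F(t)$ be the set of banks reachable from $C^+$ in $\mathcal G^+(t)$. These are the banks that the outside assets actually reach.

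### 4.1. Uniqueness of the clearing state: given liabilities

**Theorem 1.** *Fix $w$ and $c$.*

*(a) A clearing state $t$ is the greatest one if and only if node $0$ is globally reachable in $\mathcal G^\uparrow(t)$. It is the least one if and only if the set $\{0\}\cup\{i:t_i=0\}$ is globally reachable in $\mathcal G^\downarrow(t)$. Hence it is unique if and only if both conditions hold.*

*(b) There is a continuous non-decreasing path $\gamma:[0,1]\to\mathcal X$ from $t^{\min}$ to $t^{\max}$. For any such path, the clearing states are exactly the vectors $(\gamma_i(\theta_i))_{i\in\mathcal V}$, where $\theta\in[0,1]^{\mathcal V}$ satisfies*
$$p_e(\gamma(\theta_i))=p_e(\gamma(\theta_j))\qquad\text{for every arc }e=(i,j)\text{ with }j\ne0. \tag{3}$$

Thus one path determines all solutions. Each bank stops at its own point of the path, and debtor and creditor must agree on the payment between them.

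### 4.2. Uniqueness of the clearing state: generic liabilities

In the rest of Section 4, the schedules and $c$ are fixed, while $w$ ranges over $\mathcal W=(0,\infty)^{\mathcal E}$ with Lebesgue measure.

**Definition 2.** A *core* is a sink component of $\mathcal G^\uparrow(0)$ other than $\{0\}$.

Under seniority rules, a core is a strongly connected group of banks whose most senior creditors all belong to the group.

**Theorem 2.** *For every $c\ge0$, the following holds for almost all $w\in\mathcal W$. The set $F(t)$ and the levels on it are the same for all $t\in\mathcal X$, and the clearing state is unique if and only if every core meets this set.*

### 4.3. Uniqueness of the clearing state: the graph-theoretic criterion

**Definition 3.** A level vector $u$ is *draining* if node $0$ is reachable in $\mathcal G^+(u)$ from every bank of $F(u)$. A core $K$ is *avoidable* if $K\cap F(u)=\emptyset$ for some draining $u$.

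**Definition 4.** A *trap* is a pair $(K,u)$ such that $K\subseteq\mathcal V$ is a sink component of $\mathcal G^\uparrow(u)$. The trap *leaks* if some arc of $\mathcal G^+(u)$ leaves $K$.

A core is avoidable when the outside assets can pass through the network without touching it. In a leaking trap, the banks have already paid something outside the group, but any additional money stays inside. The vector $u$ in these definitions need not be a clearing state.

Consider the following conditions.

* **(C1)** Every core meets $R$.
* **(C2)** No core is avoidable.
* **(C3)** No leaking trap meets $R$.

Condition (C2) implies (C1), because a vector $u$ at which all arcs are paid is draining and has $F(u)=R$.

**Theorem 3.** *Fix any $c\ge0$ and any schedules satisfying (A1) and (A2).*

*(i) The clearing state is unique for some $w\in\mathcal W$ if and only if (C1) holds. It is then unique on a set of positive measure.*

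*(ii) It is unique for almost all $w\in\mathcal W$ if and only if (C2) holds. Otherwise, it is non-unique on a non-empty open set.*

*(iii) It is unique for all $w\in\mathcal W$ if and only if (C2) and (C3) hold.*

These conditions involve finitely many data. The *mode* of bank $i$ at level $\tau$ is the pair $(M,N)$, where $M$ is the set of heads of its rising arcs and $N$ is the set of heads of its paid arcs. A bank has finitely many modes, and at most $2k+2$ if it has $k$ seniority classes. Its sets $N$ are nested. Its mode at level zero is the only one with $N=\emptyset$.

**Algorithm 1 (structural uniqueness test).** The input is $C^+$ and the list of modes of each bank.

1. Compute $R$ and the cores, and check (C1).
2. For each core $K$, start with $W=\mathcal V\setminus K$ and repeat the following until nothing changes. Join each $i\in W$ to the largest of its sets $N$ contained in $W\cup\{0\}$. Delete from $W$ the banks that cannot reach node $0$ in this graph. Declare (C2) violated if $C^+\subseteq W$ at the end.
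3. For each $v\in\mathcal V\cup\{0\}$, start with all modes of the banks in $R\setminus\{v\}$ and repeat the following until nothing changes. Join each bank to the sets $M$ of its remaining modes. Discard every mode whose set $M$ is not contained in the strongly connected component of its bank. Declare (C3) violated if some mode remaining at the end has $v\in N$.

**Proposition 1.** *Algorithm 1 decides (C1)–(C3) in time polynomial in the length of its input.*

Steps 2 and 3 adapt the standard procedures for almost-sure reachability and for end components in Markov decision processes [2].

### 4.4. Discussion: Theorems 1–3 and earlier results

Here the *debt graph* is $\mathcal G$ without its equity arcs. In the first three comparisons there are no cross-holdings.

**The criterion of [6].** Under pro-rata payments, the cores and the traps are the non-trivial sink components of the debt graph, and no trap leaks. A bank at a positive level pays all its creditors, so $F(u)=R$ for every draining $u$. Hence (C3) always holds and (C1) is equivalent to (C2). All three parts of Theorem 3 reduce to the criterion of [6].

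**The condition of [7].** Csóka and Herings prove uniqueness under three hypotheses:

* every non-trivial sink component of the debt graph meets $C^+$;
* banks of $C^+$ that lie on cycles use *positive monotonic* rules, under which a payment, once positive, increases strictly until the bank is solvent;
* the other banks on cycles use strictly monotonic rules.

A bank in a trap lies on a cycle and is in default, so under these hypotheses its paid arcs are rising. Thus no trap leaks. A core disjoint from $C^+$ would have all its debts rising at zero. It would then be a sink component of the debt graph, which is excluded. So every core meets $C^+$ and is unavoidable, and the theorem of [7] follows from Theorem 3(iii). Example 1 shows that the converse implication fails.

**Negative net inflows.** Consider the equation $p=\min(\bar p,\max(A^\top p+c,0))$ of [10, 15], where $A$ is the matrix of relative liabilities, and let $C^-=\{i:c_i<0\}$. Use item 5 of Section 3, leaving the new senior debts out of the debt graph. The traps are the non-trivial sink components of that graph. Those meeting $C^-$ leak, and the others are the cores. The smallest draining set $F(u)$ arises when the banks of $C^-$ pay only their senior debts. Theorem 3(iii) therefore gives a criterion in terms of signs alone. Uniqueness holds for all magnitudes if and only if each non-trivial sink component either

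* meets $C^-$ and is not reachable from $C^+$, or
* avoids $C^-$ and is reachable from $C^+$ by a path avoiding $C^-$.

Generic uniqueness for this linear model was proved in [1, 15] by perturbing $c$. In Theorem 2, the vector $c$ is fixed and may have zero entries, which is why multiplicity can persist on open sets.

**Results for a given network.** For piecewise-linear rules, $\mathcal G^\uparrow(t)$ is the *active graph* of [5], where all clearing states are generated by pushing circulations through its sink components. For such rules, the substance of Theorem 1(a) is therefore known. The work [5] also identifies the banks with ambiguous payments under strictly monotone rules. The role of paths to an outside node goes back to the connected substitutes condition of [3]. Recovering a lattice from one maximal chain, as in Theorem 1(b), is an idea familiar from stable matchings [13].

### 4.5. Examples

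**Example 1.** Banks 1 and 2 owe each other. Bank 1 has assets $c_1>0$ and also owes $b$ to node $0$, while $c_2=0$.

If the outside debt is junior, then $\{1,2\}$ is a core that meets $C^+$, and no trap leaks. The clearing state is unique for all sizes. The rule of bank 1 is not positive monotonic, so [7] does not apply.

If the outside debt is senior, there is no core, but $\{1,2\}$ carries a leaking trap. Uniqueness fails exactly when $b=c_1$.

**Example 2.** Banks 1 and 2 have no assets and owe only each other. Bank 3 has assets $c_3>0$, a senior debt $b$ to node $0$, and a junior debt to bank 1. The core $\{1,2\}$ is reachable from $C^+$, as the pro-rata criterion requires, but it is avoidable. Uniqueness fails exactly when $b\ge c_3$.

**Example 3.** Let $c=0$. Bank 1 owes one unit to bank 2 (senior) and one unit to bank 3 (junior), and each of these banks owes it one unit. Condition (C1) fails. The clearing pairs $(p_{12},p_{13})$ form the set $([0,1]\times\{0\})\cup(\{1\}\times[0,1])$. The polytope of solutions found in [6] can thus become a non-convex set.

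## 5. Rules whose schedules depend on the liabilities

Varying $w$ with fixed schedules preserves pro-rata and seniority rules. It does not preserve the following classical rules [17], in which $\lambda$ is chosen to exhaust the funds of a defaulting bank.

* *Constrained equal awards:* $p_e=\min(w_e,\lambda)$.
* *Constrained equal losses:* $p_e=(w_e-\lambda)^+$.
* *Talmud:* $p_e=\min(w_e/2,\lambda)$ if the funds are at most half of the total debt, and $p_e=\max(w_e/2,w_e-\lambda)$ otherwise.

Theorem 1 and the sufficiency in Theorem 3(iii) apply to each network with such rules. We now give exact criteria when the face values vary and the named rule is kept. Assume that there are no cross-holdings and no parallel debts. Paths and cycles refer to the debt graph, and node $0$ may be a creditor.

**Proposition 2.** *(a) Suppose that each bank uses equal awards or the Talmud rule. If some non-trivial sink component misses $R$, the clearing state is never unique. Otherwise, it is unique for almost all face values. In the latter case, it is unique for all face values if and only if every bank of $R$ that lies on a cycle has exactly one creditor.*

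*(b) Suppose that each bank uses equal losses. Call $W\subseteq\mathcal V$ absorbing if each of its banks has a path inside $W$ to a bank that either owes to node $0$ or has all its creditors in $W$. If some absorbing set containing $C^+$ is disjoint from some cycle, the clearing state is non-unique on a non-empty open set of face values. Otherwise, it is always unique.*

## 6. Conclusions

Under monotone division rules, multiple clearing states have two structural causes. A core that the outside assets can avoid produces multiplicity on an open set of liabilities. A leaking trap produces it only on a null set. Excluding both, as in (C2) and (C3), is necessary and sufficient for uniqueness at all sizes, and can be checked in polynomial time.

The analysis uses the continuity and monotonicity of every outgoing payment. It does not cover default costs that disappear abruptly at solvency [16].

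## 7. Appendix

### 7.1. Technical preliminaries

**Lemma 2.** *Let $s,t\in\mathcal X$ and $D=\{i:s_i>t_i\}$. Then $p_e(s)=p_e(t)$ for every arc entering or leaving $D$. In particular, $D$ is closed in $\mathcal G^\uparrow(t)$ and in $\mathcal G^\downarrow(s)$. If $s_j=t_j$, then $p_e(s)=p_e(t)$ for all $e\in\mathrm{In}(j)$.*

**Proof.** By (2), the differences $p_e(s)-p_e(t)$ have the same sum over $\mathrm{Out}(D)$ as over $\mathrm{In}(D)$. They are non-negative on the first set and non-positive on the second, so they all vanish. An arc with tail in $D$ that is rising at $t$ or falling at $s$ has a positive difference, so it cannot leave $D$.

Finally, let $s_j=t_j$ and $e=(i,j)$. If $s_i>t_i$, then $e$ leaves $D$. The case $s_i<t_i$ is symmetric, and the case $s_i=t_i$ is trivial. ∎

**Proof of Lemma 1.** The map
$$T_i(t)=g_i^{-1}\Big(c_i+\sum_{e\in\mathrm{In}(i)}p_e(t)\Big)$$
is continuous and non-decreasing, and its fixed points are the clearing states. The inequality $t\le T(t)$ is equivalent to $\Psi(t)\le c$. Summing the latter over $\mathcal V$ bounds the total payment to node $0$ by $\sum_ic_i$. By (A2), the vectors with $t\le T(t)$ therefore form a compact set. In particular, $\mathcal X$ is compact.

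The iterates $T^k(0)$ are non-decreasing and belong to this compact set, so they converge to a clearing state. By induction they lie below every $u$ with $T(u)\le u$, that is, with $\Psi(u)\ge c$. Their limit is thus $t^{\min}$ and has the stated property.

Let $s,t,D$ be as in Lemma 2. Under $\min(s,t)$, all payments to and from a bank of $D$ are as in $t$, and all payments to and from any other bank are as in $s$. Hence $\min(s,t)\in\mathcal X$, and likewise $\max(s,t)\in\mathcal X$. A maximizer of $\sum_it_i$ over $\mathcal X$ is then the greatest element. ∎

**Lemma 3.** *Let $t\in\mathcal X$, and let $u\ne t$ be a level vector with $u\ge t$ or $u\le t$. Put $K=\{i:u_i\ne t_i\}$, and suppose that $p_e(u)=p_e(t)$ on $\mathrm{Out}(K)$. Then some clearing state lies between $t$ and $u$ and differs from both.*

**Proof.** Choose $0<\eta<\min_{i\in K}|g_i(u_i)-g_i(t_i)|$, and let $\Delta=\{d\in[0,\infty)^K:\sum_id_i=\eta\}$. For $d\in\Delta$, let $s(d)$ be the vector between $t$ and $u$ with $|g_i(s_i(d))-g_i(t_i)|=d_i$ for all $i\in K$. Define
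$$H_i(d)=\sum_{e\in\mathrm{In}(i)}|p_e(s(d))-p_e(t)|,\qquad i\in K.$$
All changes in payments have the same sign, and they occur only on arcs with both ends in $K$. Hence $\sum_iH_i(d)=\eta$, so $H$ maps $\Delta$ continuously into itself.

Brouwer's theorem gives a fixed point $d$. In $s(d)$, the inflow and the outflow of every bank have changed by the same amount, so $s(d)\in\mathcal X$. By the choice of $\eta$, it differs from $t$ and from $u$. ∎

**Lemma 4.** *(a) Every clearing state is draining, and $t^{\min}$ vanishes outside $F(t^{\min})$.*

*(b) Let $u$ be draining. For some $w\in\mathcal W$, the vector equal to $u$ on $F(u)$ and to zero elsewhere is a clearing state.*

**Proof.** (a) Let $t\in\mathcal X$, and let $S$ be the set of banks that cannot reach node $0$ in $\mathcal G^+(t)$. No paid arc leaves $S$. By (2), no paid arc enters $S$, and $S\cap C^+=\emptyset$. So $S\cap F(t)=\emptyset$, which means that $t$ is draining.

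Now replace by zero the levels outside $F(t)$. This does not increase any inflow, and the banks outside $F(t)$ then have no assets, inflow or outflow. The new vector $u$ satisfies $\Psi(u)\ge c$, so $t^{\min}\le u$. Taking $t=t^{\min}$ proves the second claim.

(b) Choose finitely many walks from $C^+$ to node $0$ in $\mathcal G^+(u)$ so that each bank of $C^+$ starts at least one walk and each paid arc with tail in $F(u)$ is used. This is possible because $u$ is draining. Divide $c_i$ equally among the walks starting at $i$. Let $q_e$ be the total amount carried by $e$, counted with multiplicity.

For a paid arc $e=(i,j)$ with $i\in F(u)$, put $w_e=q_e/r_e(u_i)>0$. Put $w_e=1$ for all other arcs. The payments of the stated vector are then the numbers $q_e$, which satisfy (1). ∎

### 7.2. Proofs of the main results

**Proof of Theorem 1.** (a) If $t\ne t^{\max}$, then by Lemma 2 the non-empty set $\{i:t_i^{\max}>t_i\}$ is closed in $\mathcal G^\uparrow(t)$. So node $0$ is not globally reachable.

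Conversely, suppose that the set $B$ of banks that cannot reach node $0$ in $\mathcal G^\uparrow(t)$ is non-empty. No rising arc leaves $B$. For small $\varepsilon>0$, Lemma 3 applies to $u=t+\varepsilon\mathbf 1_B$ and gives a larger clearing state.

If $t\ne t^{\min}$, the non-empty set $\{i:t_i>t_i^{\min}\}$ is closed in $\mathcal G^\downarrow(t)$ and disjoint from $\{0\}\cup\{i:t_i=0\}$. Conversely, suppose that the banks unable to reach the latter set in $\mathcal G^\downarrow(t)$ form a non-empty set $B$. They have positive levels, and no falling arc leaves $B$. Lemma 3 with $u=t-\varepsilon\mathbf 1_B$ gives a smaller clearing state.

(b) Let $\Gamma$ be a maximal chain in $\mathcal X$. It contains $t^{\min}$ and $t^{\max}$. It is compact, because the closure of a chain is a chain. The map $t\mapsto\sum_it_i$ is continuous and injective on $\Gamma$.

If the image of this map were not an interval, $\Gamma$ would contain two distinct elements with no element of $\Gamma$ between them. Lemmas 2 and 3 would give a clearing state between them, contradicting maximality. So the image is an interval, and the inverse map, reparametrized, is the required path.

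Let $\gamma$ be any such path, let $\theta$ satisfy (3), and put $y_i=\gamma_i(\theta_i)$. Under $y$, all payments to and from bank $j$ are as in the clearing state $\gamma(\theta_j)$. Hence $y\in\mathcal X$.

Conversely, let $y\in\mathcal X$. By continuity we can choose $\theta_i$ with $\gamma_i(\theta_i)=y_i$ for every $i$. For $e=(i,j)$ with $j\ne0$, we have $p_e(\gamma(\theta_i))=p_e(y)$. The states $y$ and $\gamma(\theta_j)$ agree at $j$, so Lemma 2 gives $p_e(\gamma(\theta_j))=p_e(y)$. This proves (3). ∎

We record a consequence that will be used repeatedly.

**Lemma 5.** *Put $t=t^{\min}$. If $t$ vanishes on a core, in particular if a core misses $F(t)$, the clearing state is not unique. Conversely, if it is not unique, there is a trap $(K,t)$. Every trap $(K,t)$ either meets $F(t)$ and leaks, or is a core disjoint from $F(t)$.*

**Proof.** A core on which $t$ vanishes is closed in $\mathcal G^\uparrow(t)$, so Theorem 1(a) gives the first claim. If $t\ne t^{\max}$, the same theorem gives a sink component $K\subseteq\mathcal V$ of $\mathcal G^\uparrow(t)$.

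Now let $(K,t)$ be any trap. If $K$ meets $F(t)$, a paid arc leaves $K$, because $t$ is draining. Otherwise $t$ vanishes on $K$ by Lemma 4(a), so $K$ is a core. ∎

**Proof of Theorem 2.** Let $B(t)$ be the set of banks that cannot reach node $0$ in $\mathcal G^\uparrow(t)$. Call $w$ *exceptional* if, for some clearing state $t$, a paid arc leaves $B(t)$. We first show that the exceptional vectors form a null set.

*Step 1: countably many types.* Let $t$ be such a state, put $B=B(t)$, and let $f\in\mathrm{Out}(B)$ be paid. No arc $e\in\mathrm{Out}(B)$ is rising. Hence $p_e(t)=w_e\rho_e$, where $\rho_e$ is a value that $r_e$ takes on a non-degenerate interval. Each schedule has at most countably many such values. So there are only countably many possible *types*
$$\big(B,\ f,\ (\rho_e)_{e\in\mathrm{Out}(B)}\big),\qquad \rho_f>0.$$
Fix a type, and let $Z$ be the set of all $w$ that admit a clearing state of this type.

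*Step 2: $Z$ meets each line parallel to the $w_f$-axis at most once.* Suppose that $w,w'\in Z$ differ only in that $w'_f>w_f$. Let $t,t'$ be corresponding states of the given type, with payments $p,p'$. Then $p'_f>p_f$, and $p'_e=p_e$ on the other arcs leaving $B$. The banks of $U=\mathcal V\setminus B$ have the same sizes and schedules in the two networks.

Let $D=\{i\in U:t_i>t'_i\}$. We have $p_e\ge p'_e$ on $\mathrm{Out}(D)$ and $p_e\le p'_e$ on $\mathrm{In}(D)$. Applying (2) to $D$ in both networks shows that all these inequalities are equalities. So $D$ is closed in $\mathcal G^\uparrow(t')$. Every bank of $U$ reaches node $0$ in that graph, and therefore $D=\emptyset$. Consequently,
$$p'_e\ge p_e\qquad\text{for every arc whose head lies in }U\cup\{0\}. \tag{4}$$

If (4) is strict for an arc entering $i\in U$, then (1) gives $t'_i>t_i$. It follows that $p'_e>p_e$ for every arc of $\mathcal G^\uparrow(t)$ leaving $i$. Start with $f$, and follow a path of $\mathcal G^\uparrow(t)$ from the head of $f$ to node $0$. This path stays in $U\cup\{0\}$, so (4) is strict for some arc entering node $0$.

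The total payment to node $0$ is therefore larger under $p'$ than under $p$. By (2) with $S=\mathcal V$, both totals equal $\sum_ic_i$. This is a contradiction.

*Step 3: $Z$ is null.* An arc $e$ is rising at $\tau$ exactly when $r_e(\tau+1/k)>r_e(\tau)$ for all integers $k\ge1$. Hence the pairs $(w,t)$ such that $t$ is a clearing state of the given type form a Borel set. The projection of a Borel set is Lebesgue measurable [14, Theorem 21.10], so $Z$ is measurable. By Step 2 and Fubini's theorem, $Z$ is null. By Step 1, so is the set of exceptional vectors.

*Step 4: conclusion.* Let $w$ be non-exceptional, and put $t=t^{\min}$ and $B=B(t)$. No paid arc leaves $B$. By (2), no paid arc enters $B$, and $B\cap C^+=\emptyset$. Thus $B\cap F(t)=\emptyset$.

For $s\in\mathcal X$, the set $\{i:s_i>t_i\}$ is closed in $\mathcal G^\uparrow(t)$, so it lies in $B$. Hence $s=t$ on $F(t)$, which also gives $F(s)=F(t)$. Every trap $(K,t)$ has $K\subseteq B$ and so misses $F(t)$. The uniqueness criterion now follows from Lemma 5. ∎

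**Proof of Theorem 3.** Fix a level $\tau$ at which all arcs are paid.

(i) If a core misses $R$, it misses $F(t^{\min})\subseteq R$ for every $w$. By Lemma 5, uniqueness never holds.

Suppose that (C1) holds. Choose a forest in $\mathcal G$ that is rooted at $C^+$ and spans $R$, and let $a(j)$ be the forest arc entering $j\in R\setminus C^+$. Consider the open set $O\subseteq\mathcal W$ defined by
$$g_j(\tau)<w_{a(j)}r_{a(j)}(\tau)\quad(j\in R\setminus C^+),\qquad g_j(\tau)<c_j\quad(j\in C^+).$$
This set is non-empty. The first inequalities can be met by choosing the sizes of the forest arcs from the leaves towards the roots. Multiplying $w$ by a small positive number then gives the second ones as well.

For $w\in O$, induction along the forest and (1) show that every clearing state has $t_j>\tau$ on $R$. Hence $F(t)=R$, and every core meets $F(t)$. By Theorem 2, uniqueness holds for almost all $w\in O$.

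(ii) If (C2) holds, every core meets $F(t^{\min})$, because $t^{\min}$ is draining. Theorem 2 gives uniqueness for almost all $w$.

If (C2) fails, there are a core $K$ and a draining $u$ with $K\cap F(u)=\emptyset$. We may assume that $u$ vanishes outside $F=F(u)$. The vector $u$ is also draining for the assets $c+\mathbf 1_F$, with the same set $F$. Lemma 4(b) therefore gives sizes for which $\Psi(u)=c+\mathbf 1_F$.

For all nearby sizes, $\Psi_i(u)>c_i$ on $F$ and $\Psi_i(u)=0=c_i$ outside $F$. By Lemma 1, $t^{\min}\le u$, so $t^{\min}$ vanishes on $K$. By Lemma 5, uniqueness fails on this whole neighborhood.

(iii) Suppose that uniqueness fails for some $w$. Lemma 5 gives either a leaking trap that meets $F(t^{\min})\subseteq R$, or a core disjoint from $F(t^{\min})$. The first case violates (C3). The second violates (C2), because $t^{\min}$ is draining.

Conversely, (C2) is necessary by (ii). Suppose that a leaking trap $(K,u)$ meets $R$. Put $u'_i=u_i+\varepsilon$ on $K$ and $u'_i=\tau$ outside $K$. Take $\varepsilon>0$ so small that the arcs leaving $K$, none of which is rising at $u$, are still not rising at $u'$.

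Every arc with tail in $K$ that is rising or paid at $u$ is paid at $u'$. So $K$ is strongly connected in $\mathcal G^+(u')$, and a paid arc leaves it. By (A2), every bank outside $K$ has a paid arc to node $0$. Hence $u'$ is draining.

A shortest path from $C^+$ to $K$ in $\mathcal G$ has all its tails outside $K$, so it is paid at $u'$. Thus $K\subseteq F(u')$. Lemma 4(b) gives sizes $w$ and a clearing state $t$ equal to $u'$ on $K$. The set $K$ is closed in $\mathcal G^\uparrow(t)$, so $t$ is not the greatest clearing state by Theorem 1(a). ∎

**Proof of Proposition 1.** The modes determine reachability in $\mathcal G$ and in $\mathcal G^\uparrow(0)$, so step 1 is immediate.

Consider step 2. If $u$ is draining and $F(u)\cap K=\emptyset$, then $F(u)\subseteq W$ throughout. Indeed, as long as this inclusion holds, each bank of $F(u)$ is joined to all nodes that it pays under $u$, so it reaches node $0$ and is not deleted. In particular, $C^+\subseteq W$ at the end.

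Conversely, suppose that $C^+\subseteq W$ at the end. Give the banks of $W$ levels that realize their chosen sets $N$, and give the other banks level zero. The resulting vector $u$ is draining, with $F(u)\subseteq W\subseteq\mathcal V\setminus K$.

Consider step 3. A trap that meets $R$ lies in $R$. If it leaks to a node $v$, its modes are never discarded in the run for $v$, and one of them has $v\in N$.

Conversely, suppose that a mode of bank $i_0$ with $v\in N$ survives. Let $Q$ be the strongly connected component of $i_0$ in the final graph. Every surviving mode of a bank of $Q$ has $\emptyset\ne M\subseteq Q$. Node $v$ has no outgoing arcs in that graph, so $v\notin Q$.

Assign the given mode to $i_0$. Assign to every other bank of $Q$ a surviving mode whose set $M$ contains a bank closer to $i_0$. The banks reachable from $i_0$ through the assigned sets $M$ form a closed, strongly connected subset of $Q$. This is a trap in $R$ that leaks to $v$.

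Each round of steps 2 and 3, except the last, removes a bank or a mode, and each round takes polynomial time. There are at most $n$ cores and $n+1$ choices of $v$. ∎

**Proof of Proposition 2.** Use the schedules of item 3 in Section 3. They now depend on $w$, but Theorem 1 and Lemmas 1, 4(a) and 5 apply for each fixed $w$.

(a) The proof of Theorem 2 remains valid, for three reasons. The schedules of a bank depend only on its own face values, as Step 2 requires. They are jointly continuous in $(w,\tau)$, as Step 3 requires. On an arc that is not rising, their values lie in $\{0,\tfrac12,1\}$, so Step 1 still gives countably many types.

Under these rules, every debt is rising at level zero and paid at every positive level. So the cores are the non-trivial sink components of the debt graph, and $F(t)=R$ for every clearing state. The first two claims follow from Lemma 5 and Theorem 2.

Now suppose that all cores meet $R$. If uniqueness fails, Lemma 5 gives a leaking trap in $R$. The equity arcs of its banks are not rising, and hence not paid. So the leak is a debt, and its debtor lies on a cycle and has at least two creditors.

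Conversely, suppose that a bank of $R$ on a cycle has two creditors. Then some cycle in $R$ has a debt leaving its node set $K$. Indeed, if the second creditor lies on the original cycle, use the corresponding chord to shorten that cycle.

Every debt with tail in $R$ lies on a walk from $C^+$ to node $0$ in $\mathcal G$ that uses no equity arc of $K$. As in Lemma 4(b), we obtain payments $q$ that satisfy the balance equations, are positive on all these debts, and vanish on the equity arcs of $K$ and on all arcs with tail outside $R$. Add a constant along the cycle, so large that its arcs carry more than any other arc. Choose the face values as follows:

* $w_e=3q_e$ on the arcs of the cycle;
* $w_e=2q_e$ on the other debts of the banks in $K$ that use the Talmud rule;
* $w_e=q_e$ on all remaining debts with tail in $R$;
* $w_e=1$ on debts with tail outside $R$.

Then $q$ obeys the division rules, with $\lambda$ equal to the payment on the cycle arc at each bank of $K$. The cycle arc is the only rising arc of such a bank. By Theorem 1(a), this clearing state is not unique.

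(b) Under equal losses, every paid debt of a defaulting bank is rising, so no trap leaks. If uniqueness fails, Lemma 5 gives a core disjoint from $W=F(t^{\min})$, and this core contains a cycle. Since $t^{\min}$ is draining, each bank of $W$ has a path inside $W$ to a bank that pays to node $0$. That bank either owes to node $0$, or is solvent and has all its creditors in $W$. Thus $W$ is absorbing and contains $C^+$.

Conversely, let $W\supseteq C^+$ be absorbing and disjoint from a cycle with node set $K$. Let $Y$ be the set of banks in $W$ whose creditors all lie in $W$. For each $i\in W\setminus Y$, choose a debt $a(i)$ with head in $W\cup\{0\}$, so that following the chosen debts always leads to $Y\cup\{0\}$.

Fix the face values of the debts of $Y$. Proceeding from the leaves of the chosen forest towards its roots, select numbers $x_i$ for $i\in W\setminus Y$ such that
$$x_i>c_i+\sum_{\text{debts }e\text{ from }Y\text{ to }i}w_e+\sum_{k:\ a(k)\in\mathrm{In}(i)}x_k .$$
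Choose the remaining face values so that $w_{a(i)}$ exceeds $x_i$ plus the sum of the other debts of $i$, and so that the cycle arc is the unique largest debt of each bank in $K$. For fixed $x$, these strict inequalities hold on a non-empty open set of face values. On this set, $K$ is a core.

Let each $i\in W\setminus Y$ pay the total $x_i$, all of which goes along $a(i)$. Give the banks of $Y$ sufficiently high levels, and give the banks outside $W$ level zero. The resulting vector $u$ satisfies $\Psi(u)\ge c$. Hence $t^{\min}$ vanishes on $K$ by Lemma 1, and uniqueness fails by Lemma 5. ∎
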